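# Tight Model-Error Bounds for H-step Lookahead with the Best Terminal Value Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** H-step lookahead policies optimize an action sequence in a learned model and score its last state with a terminal value function. We ask how much model error the best such function can absorb. We consider finite deterministic MDPs with rewards in $[0,1]$, effective horizon $\Gamma=1/(1-\gamma)\ge2$, and a stochastic model with total variation error at most $\epsilon\le1/2$. The planner optimizes open-loop sequences exactly and replans every $k$ steps, where $k$ divides $H$. When one fixed state-value function is chosen with full knowledge of the MDP and the model, we prove that the worst-case loss is

$$\Theta\Big(\min\{\Gamma,\epsilon\Gamma^2\}+\gamma^H\min\{\Gamma,\tfrac Hk\epsilon\Gamma^2\}\Big).$$

The better of $V^*$ and the zero function attains this rate. For short horizons and small errors, the loss is asymptotically $(H/k)\epsilon\Gamma^2$. In this regime, the bound $2\gamma\epsilon\Gamma^2$ of Learning Off-Policy with Online Planning (LOOP) can be halved, and no more, when plans are executed in full. Under replanning at every step it must be multiplied by $H/2$, whichever fixed terminal function is used. Finally, for $k=1$, $2\le H\le\Gamma$ and a known start state, terminal functions that change over time lower the optimal rate to $\Theta(\min\{\Gamma,H\epsilon\Gamma\})$.

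## 1 Introduction

Planning with a terminal value function is a standard way to combine model-based and model-free reinforcement learning [1, 2, 3]. Sikchi, Zhou and Held [1] analyze this combination for LOOP. They bound its loss by a sum of terms for model error, value error and optimization error. Their proof, as they state, treats a policy that executes all $H$ planned actions. The deployed policy executes one action and then replans.

Much later work tries to learn a better terminal function, which we also call the critic [4, 5]. The best critic for a planner need not be $V^*$, because a deliberately biased one may cancel the errors of the model. Indeed, a wrong model can be fully compensated if the stage cost may be changed as well [6]. An example in which one particular critic fails therefore does not show a limit of the framework. Such a limit must hold against all critics at once.

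In this work we find that limit for exact open-loop planning in deterministic environments.

**First**, we construct a three-action MDP and a model on which every fixed state-value critic loses about $\gamma^H(H/k)\epsilon\Gamma^2$ for small $\epsilon$. The critic may take arbitrary real values and may depend on the true dynamics. One part of the MDP forces the critic to separate two states by almost $\Gamma$. The other part uses this separation to make the planner postpone its task forever.

**Second**, we prove matching upper bounds with the critics $V^*$ and $0$. They determine the rate for every horizon and the leading constant for short horizons and small errors. In that regime $V^*$, the target of LOOP's off-policy learner, is asymptotically optimal in the worst case. The bounds also show that, under replanning at every step, intermediate horizons are the most sensitive to model error.

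**Third**, we study two nearby settings. A similar lower bound holds with an exact model of a slightly noisy environment. In contrast, a time-varying critic built from the optimal trajectory saves a factor of order $\Gamma$ when $k=1$, $2\le H\le\Gamma$ and $\epsilon$ is small.

## 2 Related Work

**Bounds for lookahead policies.** Lowrey et al. [2] treat value error with exact dynamics. Sikchi et al. [1] and Bhardwaj et al. [7] add model error, and Lin et al. [4] adopt the LOOP bound for a replanning policy. Efroni et al. [8] analyze lookahead over feedback policies, and our upper bound uses an approximate version of their $h$-greedy consistency condition. Lesner and Scherrer [9] give tight bounds showing the benefit of non-stationary policies. For linear-quadratic systems, an upper bound of Shi et al. [10] often favors horizon $1$ or $\infty$. We obtain a similar shape for finite MDPs, with a matching lower bound.

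**Replanning open-loop sequences.** The closest analysis is that of Li et al. [11] for action chunking. They bound the loss of executing only the first action of each chunk, and give matching examples under a condition on the training data. Their results concern the critic produced by chunked Q-learning. Merlis [12] studies model predictive control (MPC) when future randomness is revealed in advance. We know of no earlier tight bound on the effect of model error when the terminal function is optimized.

**Postponement.** A planner that pushes an unwelcome event beyond its search depth shows Berliner's horizon effect [13]. Related behavior appears in time-inconsistent planning [14] and in learned world models [15]. Our example uses this known mechanism. What we add is a version that no fixed state-value critic can correct, together with its cost.

## 3 Preliminaries

An *instance* has finite state and action spaces, known rewards $r(s,a)\in[0,1]$, deterministic dynamics $f$, and a model $\hat M$ with

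$$\hat M(f(s,a)\mid s,a)\ge1-\epsilon\qquad\text{for all }s,a.$$

This says that the total variation error is at most $\epsilon$. Throughout, $\gamma\in[1/2,1)$ and $\epsilon\in(0,1/2]$. The optimal value function under $f$ is $V^*$. We write

$$\Gamma=\frac1{1-\gamma},\qquad \Gamma_h=\sum_{t=0}^{h-1}\gamma^t,\qquad p_h=1-(1-\epsilon)^h,\qquad C_h=\gamma\epsilon\Gamma\,\Gamma_h .$$

**Lookahead policies:** A *plan* is an action sequence $\tau=(a_0,\dots,a_{h-1})$. Given a critic $V:\mathcal S\to\mathbb R$, its *score* at $s$ is

$$L_\tau V(s)=\mathbb E_{\hat M}\Big[\sum_{t=0}^{h-1}\gamma^tr(s_t,a_t)+\gamma^hV(s_h)\ \Big|\ s_0=s\Big].$$

Fix a horizon $H$ and a divisor $k$ of $H$. At times $0,k,2k,\dots$, the policy selects a length-$H$ plan of maximal score and executes its first $k$ actions. The case $k=1$ is the policy of [1, Eqn. 3], and $k=H$ is execution in full. All results hold for every tie-breaking rule.

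**Loss of the best critic:** Let $J_V(s)$ be the true discounted return of this policy from $s$. Define

$$\mathrm{Loss}(V)=\max_s\,[V^*(s)-J_V(s)],\qquad \Lambda_{H,k}(\epsilon)=\sup_{\text{instances}}\ \inf_{V:\mathcal S\to\mathbb R}\mathrm{Loss}(V).$$

The critic is chosen after the instance. A lower bound on $\Lambda_{H,k}$ therefore applies to every method of learning a fixed critic, with any amount of data.

**The LOOP bound:** In [1, Theorem 1], take $R_{\max}=1$, $V_{\max}=\Gamma$, and zero value and optimization errors. Its model term is $\epsilon(\sum_{t<H}t\gamma^t+H\gamma^H\Gamma)=C_H$. For every $H$, the bound is then

$$\frac{2C_H}{1-\gamma^H}=2\gamma\epsilon\Gamma^2. \tag{1}$$

## 4 H-step Lookahead with the Best Terminal Value Function

We first state the lower bound, and then show that two simple critics match it.

**Theorem 1.** *(Every critic) Suppose $H\epsilon\le1/2$ and $0<\eta\le1/4$. Let*

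$$\delta=\gamma^H\min\Big\{\eta^2,\ (1-2\eta)(1-H\epsilon)\frac Hk\,\epsilon\Gamma\Big\}. \tag{2}$$

*There is an instance with three actions and $O(H+\Gamma\log(1/\eta))$ states on which every $V:\mathcal S\to\mathbb R$ satisfies*

$$\mathrm{Loss}(V)\ge\delta\Gamma .$$

*Moreover, the instance has a state $y_0$ such that $V^*(y_0)-J_V(y_0)\ge\eta\gamma^H\delta\Gamma$ for every $V$.*

For $H\le\Gamma$ we have $\gamma^H\ge1/4$. In that range, the second claim shows that tuning the critic to a known start state does not change the order of the bound.

**Theorem 2.** *(Two critics) On every instance,*

$$\mathrm{Loss}(V^*)\le\Big(\gamma+\gamma^H\big(\tfrac Hk-1\big)\Big)\epsilon\Gamma^2+2C_H,\qquad \mathrm{Loss}(0)\le\gamma\epsilon\Gamma^2+C_H+\gamma^H\Gamma .$$

**Corollary 1.** *(Rate and leading constant) Let $X=\min\{\Gamma,\epsilon\Gamma^2\}$ and $Y=\gamma^H\min\{\Gamma,\frac Hk\epsilon\Gamma^2\}$. Then*

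$$\tfrac1{100}(X+Y)\le\Lambda_{H,k}(\epsilon)\le3(X+Y).$$

*Consider also any sequence of parameters with $\frac Hk\epsilon\Gamma\to0$ along which either $H/\Gamma\to0$ or $\gamma^HH/k\to\infty$. Then*

$$\Lambda_{H,k}(\epsilon)=(1+o(1))\,\gamma^H\,\frac Hk\,\epsilon\Gamma^2,$$

*and the worst-case loss of $V^*$ has the same asymptotics.*

The proofs are in Appendices A.1, A.2 and A.4.

**Execution in full vs replanning:** For $k=H$, $H/\Gamma\to0$ and $\epsilon\Gamma\to0$, the optimal guarantee is asymptotically half of (1). For $k=1$, Theorem 1 exceeds (1) whenever $H\gamma^H>2\gamma$ and $\epsilon$ is small enough. This already happens at $\gamma=0.99$ and $H=3$, the horizon of LOOP's online experiments. Thus (1) does not extend to the replanning policy, and no other fixed critic restores it.

**Intermediate vs extreme horizons:** Let $k=1$. The loss is $O(\epsilon\Gamma^2)$ both at $H=1$ and for $H\ge2\Gamma\ln\Gamma$. At $H=\lfloor\Gamma\rfloor$ it is asymptotically $\epsilon\Gamma^3/e$, provided $\Gamma\to\infty$ and $\epsilon\Gamma^2\to0$. When $\epsilon=\Gamma^{-2}$, the two extremes lose $O(1)$, while horizon $\lfloor\Gamma\rfloor$ can lose $\Omega(\Gamma)$ with every critic. These are worst-case statements, and the hard instance depends on $H$.

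**Why no critic helps:** The hard instance begins with a ladder. Each rung offers a steady reward that is slightly worse than climbing, so the planner climbs only if the critic rises almost as fast as $V^*$. It must therefore value the top state $w$ almost $\Gamma$ above a dead state $z$.

A corridor leads from $w$ to a rewarding state $o$. The model wrongly predicts that the agent may slide back to $w$ at each step. The action needed at $o$ is fatal at $w$, so a plan containing it sends all the accumulated sliding mass to $z$. For $k=1$ this costs about $\gamma^HH\epsilon\Gamma$ in score.

Waiting one step moves that action beyond the horizon. Both plans end at $o$ under the true dynamics, so the critic cannot reward the earlier departure. The planner pays to wait, and then faces the same choice again.

## 5 Additional Settings

### 5.1 Exact models of noisy environments

The effect does not require a wrong model. Call an environment $M$ *$\epsilon$-noisy* if every state-action pair has a successor of probability at least $1-\epsilon$. In this subsection only, the planner uses $\hat M=M$, and loss is measured against the optimal feedback policy of $M$.

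**Corollary 2.** *(Exact model) Let $k<H$. The conclusions of Theorem 1 hold in an $\epsilon$-noisy environment with an exact model, after replacing $H/k$ by $H/k-1$ in (2). For $k<H\le\Gamma$, the worst-case loss of the best fixed critic in such environments is $\Theta(\min\{\Gamma,\frac Hk\epsilon\Gamma^2\})$.*

The proof is in Appendix A.4.

### 5.2 Time-varying terminal values

Theorem 1 uses the fact that one function must serve on the ladder and in the corridor. Suppose instead that the planner uses a critic $V_t$ at time $t$. Some loss remains unavoidable.

**Proposition 1.** *(Every schedule) For $H\ge2$, there are an instance and a start state from which the loss is at least $\frac\Gamma4\min\{1,\epsilon\Gamma_H/6\}$, even if the critic is chosen anew at each planning time.*

**Theorem 3.** *(Moving target) Let $k=1$ and $H\le\Gamma$. For every instance and start state, there are critics $V_0,V_1,\dots$ for which the loss from that state is at most $9H\epsilon\Gamma$.*

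The proofs are in Appendix A.3. For $H\le\Gamma$ we have $\Gamma_H\ge H/4$. With $k=1$, $2\le H\le\Gamma$ and a known start state, we obtain the following rates.

| Terminal value function | Optimal worst-case loss |
|---|---|
| Fixed | $\Theta(\min\{\Gamma,H\epsilon\Gamma^2\})$ |
| Time-varying | $\Theta(\min\{\Gamma,H\epsilon\Gamma\})$ |

The schedule in Theorem 3 uses the true optimal trajectory. It shows what time-varying critics can express and is not a learning algorithm.

## 6 Conclusion

We determined how much model error the best fixed state-value critic can absorb in exact open-loop lookahead on deterministic MDPs. For short horizons and small errors, no such critic has a better worst-case leading constant than $V^*$, and replanning every $k$ steps costs a factor $H/k$.

The lower bounds concern this planning rule and are not information-theoretic. In a deterministic environment with $\epsilon<1/2$, the model's most likely successor is the true one. We do not cover terminal functions of a freely chosen last action or KL-regularized optimizers, both of which appear in LOOP's implementation. We also make no claim about how often these worst cases arise in practice.

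## Appendix A: Theory

The *nominal path* of a plan is its path under $f$. A transition *slips to $x$* if the model sends it to $x$ with probability $\epsilon$ and to its true successor otherwise. In the constructions, the model is exact wherever no slip is specified. For $h\le H$ we use

$$h\epsilon(1-H\epsilon)\le p_h\le h\epsilon. \tag{3}$$

This follows from $p_h=\epsilon\sum_{t<h}(1-\epsilon)^t$.

### A.1 Lower bound for every critic

*Proof of Theorem 1.* Let $n\ge1$ be the least integer with $\gamma^{Hn}\le\eta$. Then $\gamma^{Hn}>\eta\gamma^H$. The actions are **hold**, **go** and **work**. The state $z$ is absorbing with reward $0$.

**The ladder.** The rungs are $y_0,\dots,y_n$, and we write $w=y_n$. At $y_i$ with $i<n$, the action selects one of two separate paths of exactly $H$ transitions. Actions taken inside a path have no effect.

- Hold selects the *idle* path. Each transition pays $\rho_i=(1-\eta)\gamma^{H(n-i)}$. The path ends at $y_i$ if $i\ge1$, and at $z$ if $i=0$.
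- Either other action selects the *climbing* path, which pays $0$ and ends at $y_{i+1}$.

**The trap for $k<H$.** Put $m=H-k$ and add states $x_1,\dots,x_m$, with $o=x_m$.

| State | Action | True successor | Reward | Slips to |
|---|---|---|---|---|
| $w$ | hold | $w$ | $1-\delta$ | none |
| $w$ | go | $x_1$ | $1$ | $w$ |
| $x_i$, $1\le i<m$ | hold | $x_{i+1}$ | $1$ | $w$ |
| $o$ | work | $o$ | $1$ | $z$ |
| $o$ | hold | $o$ | $0$ | none |

Every other action at these states is *fatal*: it pays $0$ and leads to $z$.

**The trap for $k=H$.** All actions at $w$ have true successor $w$. Hold pays $1-\delta$. The other actions pay $1$ and slip to $z$.

In both cases there are $O(nH)=O(H+\Gamma\log(1/\eta))$ states. Also $V^*(w)=\Gamma$, and hence $V^*(y_0)\ge\gamma^{Hn}\Gamma$.

Fix a critic $V$. Adding a constant does not change the policy, so assume $V(z)=0$. Starting from $y_0$, the agent reaches rungs at multiples of $H$. These are planning times because $k$ divides $H$. At a rung $y_i$ with $i<n$, the score of a plan depends only on its first action.

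**Step 1: the critic must rise along the ladder.** Suppose idling scores strictly more than climbing at some rung. Then the agent starting at $y_0$ never reaches $w$, and earns reward only on idle paths. Number the idle paths it takes by $\ell=0,1,\dots$. If path $\ell$ is taken at rung $i$, it contributes

$$\gamma^{H(i+\ell)}\rho_i\Gamma_H=(1-\eta)\gamma^{Hn}\gamma^{H\ell}\Gamma_H. \tag{4}$$

The return is thus at most $(1-\eta)\gamma^{Hn}\Gamma$. The loss at $y_0$ is at least $\eta\gamma^{Hn}\Gamma\ge\eta^2\gamma^H\Gamma\ge\delta\Gamma$, and both claims hold.

We may therefore assume that climbing scores at least as much as idling at every rung. That is, $\gamma^H(V(y_{i+1})-V(y_i))\ge\rho_i\Gamma_H$, with $z$ in place of $y_0$ when $i=0$. Summing over $i<n$ gives

$$v:=\gamma^HV(w)\ge(1-\eta)(1-\gamma^{Hn})\gamma^H\Gamma\ge(1-\eta)^2\gamma^H\Gamma .$$

Since $\delta\Gamma_H<\eta^2\gamma^H\Gamma$, we have $v-\delta\Gamma_H>(1-2\eta)\gamma^H\Gamma$. Together with (2) and $\eta\le1/4$, this yields

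$$v>2\delta\Gamma_H,\qquad \frac Hk\,\epsilon(1-H\epsilon)(v-\delta\Gamma_H)>\delta,\qquad \delta<\frac{\gamma^H}2. \tag{5}$$

**Step 2: every maximizing plan at $w$ starts with $k$ holds.** The plan consisting of $H$ holds scores

$$S_{\rm stay}=(1-\delta)\Gamma_H+v.$$

First let $k=H$. A plan with $i\ge1$ other actions gains at most $i\delta$ in reward over this plan and loses $p_iv$ in terminal score. By (3) and (5), $p_iv>i\delta$. Such a plan is not a maximizer.

Now let $k<H$ and put $v_o=\gamma^HV(o)$. The *delayed plan* consists of $k$ holds, one go, and $m-1$ holds. It ends at $o$ with probability $1-p_m$, and at $w$ otherwise. Its expected reward is $1-\delta$ at times $t<k$ and $1-\delta p_{t-k}$ at times $t\ge k$. Its score therefore satisfies

$$S_{\rm delay}\ge\Gamma_H-\delta\Gamma_k+(1-p_m)v_o+p_m(v-\delta\Gamma_H). \tag{6}$$

Consider a plan with score $S$ whose first action other than hold occurs at time $j<k$. If that action is work, then $S\le\Gamma_H<S_{\rm stay}$. Suppose it is go. There are three cases.

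*(a) The nominal path takes a fatal action, first at time $t>j$.* There is no go strictly between times $j$ and $t$, since it would be fatal. At time $t$, the model is therefore at the nominal state, at $z$, or at $w$. The last event has probability $\mu\le p_H\le1/2$, and the first two contribute nothing from time $t$ onward.

Let $W=\gamma^tL_{(a_t,\dots,a_{H-1})}V(w)$. Then $S\le\Gamma_t+\mu W$. If $W\le2\delta\Gamma_H$, we get $S\le(1+\delta)\Gamma_H<S_{\rm stay}$ by (5). Otherwise, replace the first $t$ actions by holds. The new score is

$$(1-\delta)\Gamma_t+W>\Gamma_t+W/2\ge S.$$

In the remaining cases, the nominal path reaches $o$ at time $j+m$. Each of the last $k-j$ actions is hold or work. At each of these times the model is at $o$ with probability at least $1/2$. Each such hold therefore forfeits at least $\gamma^H/2$ of discounted reward at $o$.

*(b) The last $k-j$ actions are all holds.* The terminal distribution equals that of the delayed plan. At each time $t>k$, the probability of holding at $w$ is $p_{\min\{t-j,m\}}\ge p_{t-k}$. The delayed plan thus pays at most $(k-j)\delta$ more for holding at $w$. By (5),

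$$S_{\rm delay}-S\ge(k-j)(\gamma^H/2-\delta)>0.$$

*(c) Exactly $i\ge1$ of the last $k-j$ actions are work.* The first work sends all the mass at $w$ to $z$. The plan ends at $o$ with probability $1-p_{m+i}$, and at $z$ otherwise. Count the first $j$ holds and the $k-j-i$ holds at $o$, and use $\Gamma_k-\Gamma_j\le k-j$:

$$S\le\Gamma_H-\delta\Gamma_j-(k-j-i)\delta+(1-p_{m+i})v_o\le\Gamma_H-\delta\Gamma_k+i\delta+(1-p_{m+i})v_o .$$

We cancel the unknown value $v_o$ by averaging the two reference plans. With $\alpha=(1-\epsilon)^i$, (6) gives

$$\alpha S_{\rm delay}+(1-\alpha)S_{\rm stay}\ge\Gamma_H-\delta\Gamma_k+(1-p_{m+i})v_o+p_{m+i}(v-\delta\Gamma_H).$$

This exceeds $S$ by at least $p_{m+i}(v-\delta\Gamma_H)-i\delta$. Since $i\le k$, we have $m+i\ge iH/k$, so the difference is positive by (3) and (5). One of the reference plans is strictly better. This completes Step 2.

**Step 3: the loss.** From $w$ the policy holds forever and earns $(1-\delta)\Gamma$. Thus $\mathrm{Loss}(V)\ge\delta\Gamma$.

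From $y_0$, regard each block of $H$ holds at $w$ as an idle path at rung $n$ with reward rate $1-\delta$. Since $\delta\le\eta$, the calculation in (4) bounds the contribution of idle path $\ell$ by $(1-\delta)\gamma^{Hn}\gamma^{H\ell}\Gamma_H$. The loss at $y_0$ is at least $\gamma^{Hn}\delta\Gamma\ge\eta\gamma^H\delta\Gamma$. ∎

### A.2 Upper bounds for the optimal and zero critics

Let $R_\tau V$ be the score of $\tau$ under $f$. Let $O_hV=\max_{|\tau|=h}L_\tau V$ pointwise, with $O_0V=V$. These operators are monotone and preserve the range $[0,\Gamma]$. We use the following form of the simulation lemma [17].

**Lemma 1.** *For $V:\mathcal S\to[0,\Gamma]$ and a plan $\tau$ of length $h$:*

1. $L_\tau V\ge R_\tau V-C_h$.
2. $L_\tau V\le R_\tau\big((1-\epsilon)^hV\big)+C_h$.
3. $L_\tau V\ge(1-\epsilon)^hR_\tau V$.

*Proof.* The model can be sampled by following $f$ with probability $1-\epsilon$ and some kernel $\nu$ otherwise. Let $r_t$ and $s_h$ be the nominal rewards and endpoint, and put $\beta=\gamma(1-\epsilon)$. Conditioning on the first use of $\nu$ gives

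$$L_\tau V(s)=\sum_{t<h}\beta^tr_t+\beta^hV(s_h)+\gamma\epsilon\sum_{t<h}\beta^tZ_t,$$

where each $Z_t\in[0,\Gamma]$ is an expected remaining score. The last term lies in $[0,C_h]$, which gives parts 2 and 3. Taking $\nu$ to follow $f$ gives the same identity for $R_\tau V$, changing only the $Z_t$. Part 1 follows. ∎

*Proof of Theorem 2.* Put $m=H-k$, $\theta=(1-\epsilon)^k$ and $U=O_HV$, where $V$ is $V^*$ or $0$. We first show

$$\theta\,O_mV\le U+d,\qquad d=\begin{cases}\gamma^mp_m\Gamma&\text{if }V=V^*,\\0&\text{if }V=0.\end{cases} \tag{7}$$

For $V=0$ this holds because rewards are nonnegative.

For $V=V^*$, let $\tau$ attain $O_mV^*(s)$ and let $x$ be its nominal endpoint. Let $\tau'$ consist of $k$ optimal actions from $x$ under $f$. Part 3 of Lemma 1 gives $L_{\tau'}V^*(x)\ge\theta V^*(x)$. At every other state $y$, we have $L_{\tau'}V^*(y)\ge0\ge\theta V^*(y)-\Gamma$. The model misses $x$ with probability at most $p_m$, so

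$$U(s)\ge L_\tau L_{\tau'}V^*(s)\ge L_\tau(\theta V^*)(s)-d\ge\theta L_\tau V^*(s)-d.$$

This proves (7).

Now let $\sigma$ be the first $k$ actions of the plan selected at $s$. Part 2 of Lemma 1 and (7) give

$$U(s)\le L_\sigma(O_mV)(s)\le R_\sigma(\theta O_mV)(s)+C_k\le R_\sigma U(s)+\gamma^kd+C_k .$$

Iterate this inequality along the true trajectory. Since $U$ is bounded,

$$J_V\ge U-\frac{C_k+\gamma^kd}{1-\gamma^k}=U-\gamma\epsilon\Gamma^2-\frac{\gamma^kd}{1-\gamma^k}.$$

Apply part 1 of Lemma 1 to $H$ optimal actions. For $V=0$ it gives $U\ge V^*-\gamma^H\Gamma-C_H$, which proves the second bound. For $V=V^*$ it gives $U\ge V^*-C_H$.

Finally, $\gamma^k\le e^{-k/\Gamma}\le(1+k/\Gamma)^{-1}$ implies $(1-\gamma^k)^{-1}\le1+\Gamma/k$. Using $p_m\le m\epsilon$ and $m\gamma^H\le\gamma\Gamma_H$, we obtain

$$\frac{\gamma^Hp_m\Gamma}{1-\gamma^k}\le\gamma^H\frac mk\epsilon\Gamma^2+C_H .$$

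This proves the first bound. ∎

### A.3 Time-varying critics

*Proof of Proposition 1.* Let $\ell=\lfloor H/2\rfloor$ and $\delta=\frac12\min\{1,\gamma\epsilon\Gamma_\ell\}$. The start state $u$ has two actions, both with true successor $u$.

- Hold pays $1-\delta$ and slips to the start of a chain of $\ell$ states that each pay $1$.
- Work pays $1$ and slips to the start of a chain of $\ell$ states that each pay $0$.

Both chains ignore actions and lead to the same absorbing state with reward $0$.

A slip at time $t\le H-\ell-1$ reaches the absorbing state by time $H$. Changing $a_t$ from work to hold therefore leaves the terminal distribution unchanged. For every critic, it raises the score by

$$\gamma^t(1-\epsilon)^t(\gamma\epsilon\Gamma_\ell-\delta)>0.$$

So every selected plan begins with $\lceil H/2\rceil$ holds. These carry at least half of the discount weight of each executed block, and the loss is at least $\delta\Gamma/2$. The claim follows from $\gamma\ge1/2$ and $\Gamma_\ell\ge(\ell/H)\Gamma_H\ge\Gamma_H/3$. ∎

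*Proof of Theorem 3.* We adapt the shifted-plan argument for MPC with terminal constraints [16]. Assume $H\epsilon\le1/4$, since otherwise the bound exceeds $\Gamma$. Let $(x_t,b_t,r_t^*)_{t\ge0}$ be the states, actions and rewards of an optimal trajectory from the start state. Define

$$V_t(x)=-3H\gamma^{-H}\,\mathbf 1[x\ne x_{t+H}].$$

At time $t$, a plan scores $G-3Hq$. Here $G\in[0,H]$ is its expected discounted reward, and $q$ is its probability of missing $x_{t+H}$.

A plan whose nominal path ends at this target scores at least $-3H/4$. Any other plan scores at most $H-9H/4=-5H/4$. The planner therefore selects a plan of the first kind whenever one exists. One exists at time $0$.

Suppose such a plan is selected at time $t$, with score $u_t=G_t-3Hq_t$ and first reward $r_t$. Let $G'$ and $q'$ be the reward and miss probability of its last $H-1$ actions, started at the true next state and with the same target. Conditioning on the first transition as in Lemma 1 gives

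$$G_t\le r_t+\gamma G'+H\epsilon,\qquad q_t\ge(1-\epsilon)q'.$$

Also $q'\le H\epsilon$. Append $b_{t+H}$ to these actions. The resulting plan nominally ends at $x_{t+H+1}$, which continues the induction. Its reward $G''$ and miss probability $q''$ satisfy

$$G''\ge G'+\gamma^{H-1}r^*_{t+H}-H\epsilon,\qquad q''\le\epsilon+(1-\epsilon)q'\le q_t+\epsilon .$$

Since $u_{t+1}\ge G''-3Hq''$, we get

$$r_t+\gamma u_{t+1}\ge u_t+\gamma^Hr^*_{t+H}-5H\epsilon .$$

Multiply by $\gamma^t$ and sum. The $u_t$ are bounded, so the return is at least $u_0+\sum_{t\ge H}\gamma^tr_t^*-5H\epsilon\Gamma$.

The plan $(b_0,\dots,b_{H-1})$ follows its nominal path with probability at least $1-H\epsilon$. Hence $u_0\ge\sum_{t<H}\gamma^tr_t^*-4H^2\epsilon$. The loss is at most $5H\epsilon\Gamma+4H^2\epsilon\le9H\epsilon\Gamma$. ∎

### A.4 Proofs of the corollaries

*Proof of Corollary 1.* Write $\Lambda=\Lambda_{H,k}(\epsilon)$. Since $C_H\le\epsilon\Gamma^2$, Theorem 2 gives $\Lambda\le\min\{\Gamma,3\epsilon\Gamma^2+Y\}\le3(X+Y)$.

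For the lower bound, first suppose $k\le\Gamma$. Apply Theorem 1 with $\eta=1/4$ and error $\epsilon'=\min\{\epsilon,1/(2H)\}$. Then

$$\delta\ge\gamma^H\min\Big\{\frac1{16},\ \frac{H\epsilon'\Gamma}{4k}\Big\}.$$

If $\epsilon'<\epsilon$, the second entry equals $\Gamma/(8k)\ge1/8$. In either case $\Lambda\ge Y/16$.

Next suppose $H>\Gamma$. Then $\Gamma_H\ge\Gamma/2$, and Proposition 1 gives $\Lambda\ge X/48$. Three cases now cover all parameters.

- If $H\le\Gamma$, then $\gamma^H\ge1/4$, so $X\le4Y$ and $X+Y\le80\Lambda$.
- If $k\le\Gamma<H$, both bounds apply and $X+Y\le64\Lambda$.
- If $k>\Gamma$, then $\gamma^HH/k\le1$, so $Y\le X$ and $X+Y\le96\Lambda$.

For the asymptotic claim, note that $H\gamma^H\le\Gamma$. Either hypothesis therefore implies $k/\Gamma\to0$, and so $H\epsilon\to0$. For fixed $\eta$, the minimum in (2) is eventually its second entry. Letting $\eta\to0$ afterwards proves the lower bound.

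For the upper bound, divide the first inequality of Theorem 2 by $\gamma^H(H/k)\epsilon\Gamma^2$. The result is at most $\gamma^{-H}(1+2k/\Gamma)$, which tends to $1$ when $H/\Gamma\to0$. It is also at most $1+3k/(H\gamma^H)$, which tends to $1$ under the other hypothesis. ∎

*Proof of Corollary 2.* Use the instance of Appendix A.1 with the modified $\delta$, and remove the slip at $o$. Let the environment be the resulting model.

A feedback policy still earns $1$ at every step from $w$: it goes at $w$, holds in the corridor, and works at $o$. The ladder and the hold at $w$ are deterministic, so Steps 1 and 3 are unchanged. In Step 2, cases (a) and (b) are unchanged. In case (c), the plan now ends at $o$ with probability $1-p_m$, so

$$S_{\rm delay}-S\ge p_m(v-\delta\Gamma_H)-k\delta.$$

This is positive by (3) and by (5) with $m/k=H/k-1$ in place of $H/k$. The first claim follows.

Since $k<H$ divides $H$, we have $m/k\ge H/(2k)$. Taking $\eta=1/4$ and $\epsilon'=\min\{\epsilon,1/(2H)\}$ as above gives the lower rate for $H\le\Gamma$.

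For the upper rate, let $f(s,a)$ be a most likely successor under $M$. Couple the runs of any policy under $M$ and $f$ until they first differ. Their expected returns differ by at most $\sum_{t\ge0}\epsilon\gamma^{t+1}\Gamma=\gamma\epsilon\Gamma^2$, and so do the optimal values. Use the optimal value function of $f$ as the critic. Its loss under $M$ is at most the first bound of Theorem 2 plus $2\gamma\epsilon\Gamma^2$, which is $O(\frac Hk\epsilon\Gamma^2)$. The loss is also at most $\Gamma$. ∎
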